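# Succinct Deterministic Coresets for Random Walks with Applications to Approximate PageRank in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few random walks reveal the highly ranked pages of a directed graph, and simulating them takes almost no memory. Except for very short walks, deterministic substitutes have needed either memory proportional to the number of pages or time far above linear.

We show that linear dependence on the graph size and polylogarithmic memory can be had together. The input is a read-only, random-access graph with $n$ pages and $m$ links (unweighted, or with running totals of the weights) and a jump probability $\alpha$. We deterministically find a distribution on $O(1/\varepsilon^2)$ pages within Euclidean distance $\varepsilon$ of the PageRank vector, in $(n+m)\cdot\mathrm{poly}(\log n,1/\alpha,1/\varepsilon)$ time and $\mathrm{polylog}(n/(\alpha\varepsilon))$ bits of memory. Deterministic algorithms cannot avoid the linear dependence on $m$.

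This follows from a version of Nisan's theorem $\mathsf{BPL}\subseteq\mathsf{SC}$ whose runtime is nearly linear in the number of states. For any read-once branching program of width $w$ and length $L$, we construct a small set of coin sequences (a coreset) that reproduces the final distribution from every start state to Euclidean error $\varepsilon$. The construction takes $w\cdot\mathrm{poly}(L,\log w,1/\varepsilon)$ time and $\mathrm{polylog}(wL/\varepsilon)$ memory.

**Keywords:** Coresets · PageRank · Approximate Carathéodory · Derandomization

## 1 Introduction

**Matrix notation.** We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j^{\text{th}}$ standard unit vector, and $\mathbf 1$ for the all-ones vector. Logarithms are binary, $\oplus$ is bitwise exclusive or, and $\mathbb E_x$ is the uniform average over $x$. Memory is counted in bits and excludes the read-only input and the write-only output.

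**Problem setup.** A graph with $n\ge2$ pages and $m$ links is given by a non-negative matrix $G$ with $m$ non-zero entries. Column $j$ is the distribution over the links of page $j$, or is zero if that page is a sink. We are also given a jump probability $\alpha\in(0,1)$ and a distribution $v$ over the pages. Let $\bar G$ be $G$ with its zero columns replaced by $v$. The PageRank vector $z^*$ is the unique distribution fixed by $\Psi=(1-\alpha)\bar G+\alpha v\mathbf 1^\top$.

**Stable state and random walks.** The formula
$$z^*=\alpha\sum_{t\ge0}(1-\alpha)^t\bar G^tv$$
describes the last page of a walk that starts from $v$ and stops with probability $\alpha$ before each step. Hence $O(1/\varepsilon^2)$ random walks approximate $z^*$ to Euclidean error $\varepsilon$ with good probability. Each walk remembers only its current page.

**Deterministic coresets.** Lang, Baykal, Abu Samra, Tannous, Feldman and Rus [12] sought a deterministic route to the important pages of a read-only graph. Using the approximate Carathéodory problem, they find an $O(1/\varepsilon^2)$-sparse distribution $z$ with $\|\Psi z-z\|_2\le\varepsilon$. For maximum out-degree $s$, their algorithm takes $O(ns/\varepsilon^2)$ time and $O(n)$ words of memory.

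This leaves two gaps between determinism and sampling. The first is memory. The second is that a small residual need not locate the important pages. For example, let $v$ be uniform, let pages $2,\dots,k+1$ link only to themselves, and let all other pages link to page 1. The uniform distribution on those $k$ pages has residual at most $1/\sqrt k$. Yet it omits page 1, whose rank is at least $(1-\alpha)(1-k/n)$.

**Our result.** We close both gaps through a theorem about arbitrary walks. A read-once branching program of width $w$ and length $L$ is a walk on $w$ states driven by $L$ fair coins. We assume that a single transition can be computed in polylogarithmic time and logarithmic memory. An $\varepsilon$-coreset is a list of coin sequences that approximates the final distribution to Euclidean error $\varepsilon$ from every start state.

Put $\Lambda=\log(4wL/\varepsilon)$ and $\lambda=\log(2L\Lambda/\varepsilon)$. For every fixed $\gamma\in(0,1]$, Theorem 2 deterministically constructs such a coreset in
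$$w\cdot(L\Lambda/\varepsilon)^{O(1)}\ \text{ time}\qquad\text{and}\qquad O(\Lambda^{1+\gamma}\lambda^4)\ \text{ memory}.$$
Thus the time is $w^{1+o(1)}$ whenever $L/\varepsilon=w^{o(1)}$. This has two main consequences.

- A bounded-error randomized machine with runtime $T$ and $M$ bits of memory has a deterministic simulation in $2^MT^{O(1)}$ time and $O(M^{1+\gamma}\log^4T)$ memory. Here $T$ is at least the input length and $\log T\le M\le T$ (Corollary 1). Up to powers of $T$, this is the time of dynamic programming over all configurations, without its table.
- Suppose that $G$ and $v$ are unweighted or come with running totals. Then an $O(1/\varepsilon^2)$-sparse $z$ with $\|z-z^*\|_2\le\varepsilon$ can be found in $(n+m)(\log n/(\alpha\varepsilon))^{O(1)}$ time and $O(\log^6(n/(\alpha\varepsilon)))$ memory (Theorem 3).

For constant $\alpha$, a simpler algorithm gives the same PageRank guarantee in $\tilde O((n+m)/\varepsilon^{2+\gamma})$ time and $\tilde O(1/\varepsilon^2)$ memory, close to the runtime of [12]. We also show that deterministic algorithms must read $\Omega(m)$ links, even for constant $\alpha$ and small constant $\varepsilon$ (Theorem 4).

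All our errors are additive. The exponent in Theorem 2 is large and depends on $\gamma$, so the gain over earlier low-memory algorithms concerns the range where $L/\varepsilon$ is at most a small power of $w$.

**Our techniques.** We apply the Carathéodory method to coin sequences, where [12] applies it to columns. A list of sequences implicitly defines a value at every state, namely the average outcome of running them from that state. We can therefore examine the states one at a time and store nothing about any of them.

Prepending one carefully chosen bit to each sequence carries these values back one step in time. Doing this $L$ times takes memory proportional to $L$. To compress the list we give it the shape of Nisan's generator, with one hash function per doubling of the length. Choosing these functions, however, requires the values at all intermediate times, which are what we set out to compute.

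We resolve this by regenerating the values, whenever they are needed, from compressed lists for shorter intervals. Tracking the largest error of these values would lose a factor of the interval length at each level of recursion, giving an overhead of $L^{O(\log L)}$. We track the *sum of their one-step inconsistencies* instead. Per unit of length, this sum essentially only doubles at each level, so the overhead is polynomial.

**Related work.** Monte Carlo estimation of PageRank is studied in [7]. Deterministic push methods [1,13] give additive guarantees on directed graphs, but may store values for $\Omega(n)$ pages, as does the power method.

Nisan [17] derandomizes walks in polynomial time and $O(\Lambda^2)$ memory; see [3,5] for refinements. His algorithm searches a polynomially large hash family and compares $w\times w$ matrices, so its time is a large power of $w$. For $L=\mathrm{polylog}(w)$, the generator of Nisan and Zuckerman [18] has seed length $O(\log w)$. The hidden constant grows with $\log L/\log\log w$ and becomes the exponent of the runtime.

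A recent preprint [19] announces $\mathsf L=\mathsf{BPL}$. That statement gives less memory than ours but does not control the exponent of the runtime, and we do not use it. Cook and Pyne [6] estimate a $t$-step walk probability in $\tilde O(mt^2/\varepsilon)$ time and logarithmic workspace by borrowing $\tilde O(nt)$ bits of catalytic memory. We know of no earlier algorithm for general programs with time $w\cdot\mathrm{poly}(L,\log w,1/\varepsilon)$ and polylogarithmic total memory.

The closest technique is the construction of small sample spaces for automata [11,14], particularly that of Giliberti and Harris [9]. They sparsify products of lists against the expected final value of each state. Their work is nearly linear in $w$ once those values are known, but they store the values for all states. We share their sparsification principle. Our contribution is to dispense with both the stored values and the explicit lists.

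Several ingredients are borrowed. The doubling construction is Nisan's [16]. Local consistency appears in [17,4], and alternation between generators and simulators in [10]. Section 3 combines approximate Carathéodory bounds [2,15], conditional expectations [21] and simple tabulation hashing [20]. Balancing small groups and then recursing is familiar from parallel derandomization [8].

## 2 Preliminaries

**Definition 1 (Branching Program).** *A program of width $w$ and length $L$ consists of a state set $V=[w]$, transition maps $\delta_1,\dots,\delta_L:V\times\{0,1\}\to V$, and a labeling $\ell:V\to[w]$. For $y\in\{0,1\}^h$, let $\delta(u,a,y)$ be the state reached from $u$ by applying $\delta_{a+1},\dots,\delta_{a+h}$ with the bits of $y$. We put $f(u)=e_{\ell(u)}$.*

Two labels suffice to express an acceptance probability. Distinct labels give the whole distribution of the final state.

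Throughout, $\varepsilon\in(0,1)$, and $\Lambda,\lambda$ are as in the introduction. We work on a random-access machine and assume that one transition or label can be computed in $\Lambda^{O(1)}$ time and $O(\Lambda)$ memory. The notation $\tilde O$ hides factors $\Lambda^{O(1)}$. Hidden constants and exponents may depend on $\gamma$.

For $g:V\to\mathbb R^w$, define
$$\|g\|=\max_{u\in V}\|g(u)\|_2,\qquad (P_{a,b}\,g)(u)=\mathbb E_{y\in\{0,1\}^{b-a}}\,g(\delta(u,a,y)).$$
Then $(P_{0,L}f)(u)$ is the distribution of the final label of the walk from $u$.

**Definition 2 (List and Coreset).** *A list of length $h$ and size $|I|$ is a family $R=(R(i))_{i\in I}$ of strings in $\{0,1\}^h$. Started at time $a$, it acts by*
$$(R^{[a]}g)(u)=\mathbb E_{i\in I}\,g(\delta(u,a,R(i))).$$
*The value of a list $S$ of length $L-t$ is $\operatorname{val}(S)=S^{[t]}f$. A list $S$ of length $L$ is an $\varepsilon$-coreset if $\|\operatorname{val}(S)-P_{0,L}f\|\le\varepsilon$.*

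**Fact 1.** *The linear operators $P_{a,b}$ and $R^{[a]}$ do not increase $\|\cdot\|$. For any functions $g_a,\dots,g_b$,*
$$\|g_a-P_{a,b}\,g_b\|\le\sum_{t=a}^{b-1}\|g_t-P_{t,t+1}\,g_{t+1}\|.$$

The first claim holds because both operators take averages. The second follows from the identity $g_a-P_{a,b}g_b=\sum_tP_{a,t}(g_t-P_{t,t+1}g_{t+1})$.

Our greedy steps rely on the following smoothness estimate.

**Lemma 1.** *Let $p\ge1$, $k\ge4p$, $\eta>0$ and $\beta=pk\eta^2$. If a random vector $Z$ has mean zero and $\|Z\|_2\le\eta$, then for every vector $y$,*
$$\mathbb E\,(\|y+Z\|_2^2+\beta)^p\le e^{5p/k}(\|y\|_2^2+\beta)^p.$$

*Proof.* Put $A=\|y\|_2^2+\beta$ and $\xi=(2y^\top Z+\|Z\|_2^2)/A$, so that $\|y+Z\|_2^2+\beta=A(1+\xi)$. Since $A\ge\beta$ and $A\ge2\|y\|_2\sqrt\beta$,
$$\mathbb E\,\xi\le\frac1{pk},\qquad|\xi|\le\frac1{\sqrt{pk}}+\frac1{pk}\le\frac2{\sqrt{pk}}.$$
Thus $|p\xi|\le1$, and $(1+\xi)^p\le e^{p\xi}\le1+p\xi+p^2\xi^2$. The last expression has expectation at most $1+1/k+4p/k\le e^{5p/k}$. ∎

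**Outline of Presentation.** Section 3 solves many Carathéodory problems with one short hash function (Algorithm 1). It then derives a coreset construction whose memory is proportional to $L$ (Algorithm 2 and Theorem 1). Section 4 makes the memory polylogarithmic (Algorithm 3 and Theorem 2). Section 5 treats PageRank and the lower bound.

## 3 Algorithm

Fix a constant $\theta>0$, an accuracy $\rho\in(0,1)$, and a bound $W$ on the number of problems to be solved at once. In both of our uses, $\theta$ depends only on $\gamma$, and $\log(W/\rho)=O(\Lambda)$.

Given a power of two $p$, let $\tau$ be the least power of two with $\tau\ge(512p)^\theta$. Let $r$ be the least integer with $\tau^r\ge2/\rho$. Set $k=512p\tau^2$ and $K=k^r$. Since $k\le\tau^{2+1/\theta}$,
$$K\le(2\tau/\rho)^{2+1/\theta}.\tag{1}$$
We take $p$ to be the least power of two for which
$$WK^2\le2^p.\tag{2}$$
By (1), $\log K=O(\log p+\log(2/\rho))$. Hence such a $p$ exists and is $O(\Lambda)$.

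From now on all lists are indexed by $I=\{0,1\}^{\log K}$. We split an index into $r$ digits, $i=(i_1,\dots,i_r)\in[k]^r$. Let $X$ be either $\{0,1\}$ or $I$.

A *constraint* is a map $c:I\times X\to\mathbb R^w$ whose every value is an average of $N$ standard unit vectors, where $N\in\{1,K\}$. Computing the index of one of these unit vectors is an *evaluation*. Given a family $\mathcal C$ of at most $W$ constraints, we want a map $\phi:I\to X$ such that
$$\big\|\mathbb E_i\,c(i,\phi(i))-\mathbb E_{i,x}\,c(i,x)\big\|_2\le\rho\qquad\text{for all }c\in\mathcal C.\tag{3}$$
The family is never stored. We access it through *passes*, each of which enumerates it once.

We look for a map of the form $\phi(i)=H_1(i_1)\oplus\dots\oplus H_r(i_r)$, with tables $H_q:[k]\to X$. Each table will divide the error bound by $\tau$.

Let $\bar c(i,x)=c(i,x)-\mathbb E_{x'}c(i,x')$. For $0\le q\le r$, a tail $\sigma=(i_{q+1},\dots,i_r)$ and a shift $x\in X$, define
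$$Y_q(c,\sigma,x)=\mathbb E_{i_1,\dots,i_q}\ \bar c\big(i,\ x\oplus H_1(i_1)\oplus\dots\oplus H_q(i_q)\big).$$
Put $\eta_q=2\tau^{-q}$. The potential after $j$ entries of $H_q$ have been chosen is
$$\Phi_{q,j}=\sum_{c\in\mathcal C}\ \sum_{\sigma\in[k]^{r-q}}\ \sum_{x\in X}\left(\Big\|\sum_{j'=1}^{j}Y_{q-1}\big(c,(j',\sigma),x\oplus H_q(j')\big)\Big\|_2^2+pk\eta_{q-1}^2\right)^{p}.$$

**Algorithm 1** HASH. Input: a family $\mathcal C$ of at most $W$ constraints

```
1: for q = 1, ..., r do
2:    for j = 1, ..., k do
3:       for each bit of H_q(j), in order, do
4:          In one pass over C, for both values of this bit,
               sum Φ_{q,j} over all settings of the later bits of H_q(j)
5:          Fix the bit to the value with the smaller sum (0 on a tie)
6: return φ, represented by H_1, ..., H_r
```

**Lemma 2.** *The output of Algorithm 1 satisfies (3).*

*Proof.* We show by induction on $q$ that $\|Y_q(c,\sigma,x)\|_2\le\eta_q$ for all $c,\sigma,x$. This suffices, because the vector in (3) is $Y_r(c,\emptyset,0)$ and $\eta_r\le\rho$. The case $q=0$ is the bound $\|\bar c(i,x)\|_2\le2$.

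Let $q\ge1$ and $\beta=pk\eta_{q-1}^2$. By the definition of $\bar c$, each $Y_{q-1}$ averages to zero over its shift. If $H_q(j)$ were uniformly random, then in every summand of $\Phi_{q,j}$ the vector with $j'=j$ would have mean zero and norm at most $\eta_{q-1}$. By Lemma 1, the average of $\Phi_{q,j}$ over $H_q(j)$ is at most $e^{5p/k}\Phi_{q,j-1}$.

Line 5 never increases the conditional average, so the chosen entry obeys the same bound. There are at most $WK^2\le e^p$ summands by (2). Therefore
$$\Phi_{q,k}\le e^{5p}\Phi_{q,0}\le e^{6p}\beta^p.$$
For $j=k$, the vector inside a summand is $kY_q(c,\sigma,x)$. It follows that
$$\|Y_q(c,\sigma,x)\|_2^2\le\frac{e^6\beta}{k^2}=\frac{e^6}{512}\cdot\frac{\eta_{q-1}^2}{\tau^2}\le\eta_q^2.\qquad∎$$

**Lemma 3.** *Algorithm 1 makes $rk\log|X|$ passes, and its tables occupy that many bits. Within a pass, one constraint can be processed with $K^{O(1)}$ evaluations and $O(\Lambda\log K)$ further memory. If $N=1$ and $|X|=2$, then for any integer $Q\ge1$ it can be processed with $O(K+K^2/Q)$ evaluations and $\tilde O(Q)$ memory. In both cases the remaining work is $\tilde O(1)$ per evaluation.*

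*Proof.* There is one pass per table bit. In a pass for $H_q$, a constraint contributes at most $(K/k^q)|X|^2$ summands, one for each tail, shift and candidate entry.

The vector inside a summand is an explicit signed combination of at most $k^qN(1+|X|)$ unit vectors. Its coefficients are multiples of $K^{-3}$. A double loop over the terms computes its squared norm, by adding the products of the coefficients whose indices agree. Alternatively, we may load $Q$ terms at a time, sort and merge them by index, and stream all the terms against that block. When $N=1$ and $|X|=2$, this takes $O(k^q+k^{2q}/Q)$ evaluations per summand, hence $O(K+K^2/Q)$ in total.

Since $\tau^{2r}$ divides $K$, multiplying the base of each $p^{\text{th}}$ power by $K^6$ gives an integer of $O(\log K)$ bits. The two sums on Line 4 can therefore be kept exactly in $O(p\log K)$ bits. ∎

We can now build a coreset backwards in time. Juxtaposition denotes concatenation of strings.

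**Algorithm 2** Input: a program of width $w$ and length $L$, accuracy $\varepsilon$

```
1: S ← the list of K empty strings
2: for t = L, ..., 1 do
3:    φ ← HASH({ (i,x) ↦ f(δ(u, t−1, x S(i))) : u ∈ V }),  with X = {0,1}
4:    S ← the list i ↦ φ(i) S(i)
5: return S, represented by the L hash functions
```

**Theorem 1.** *Fix $\gamma\in(0,1]$ and let $1\le Q\le(L/\varepsilon)^2$ be an integer. Algorithm 2 deterministically computes an $\varepsilon$-coreset of size $\tilde O((L/\varepsilon)^{2+\gamma/2})$ in $\tilde O\big(wL^2(L/\varepsilon)^{4+\gamma}/Q\big)$ time and $\tilde O(L+Q)$ memory.*

*Proof.* Take $\theta=2/\gamma$, $\rho=\varepsilon/L$ and $W=w$. The size bound is (1).

Let $g_t$ be the value of $S$ when its length is $L-t$, so that $g_L=f$. For the constraint of state $u$ on Line 3, the two averages in (3) are $g_{t-1}(u)$ and $(P_{t-1,t}g_t)(u)$. Lemma 2 and Fact 1 give $\|g_0-P_{0,L}f\|\le L\rho=\varepsilon$.

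The hash functions occupy $Lrk=\tilde O(L)$ bits. There are $\tilde O(L)$ passes over $w$ constraints each. An evaluation is a single walk and takes $\tilde O(L)$ time. Lemma 3 now gives the stated bounds. ∎

## 4 Polylogarithmic Memory

Algorithm 2 keeps one hash function for every step. We now describe an entire interval of steps with logarithmically many.

Set $\theta=\gamma/3$, and let $B\ge2$ be the least power of two with $B\ge\Lambda^\theta$. Append identity transitions until the length is $B^D$ for an integer $D$. This multiplies the length by less than $B$. In the algorithm and its analysis, $L$ denotes the padded length, while $\Lambda$ and $\lambda$ keep their original values. We run HASH with
$$X=I,\qquad W=wL,\qquad\rho=\frac{\varepsilon}{2(2B)^D}.$$

The *join* of lists $R$ and $S$ by $\phi:I\to I$ is the list
$$\operatorname{JOIN}(R,\phi,S):\quad i\mapsto R(i)\,S(\phi(i)).$$
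It retains $K$ of the $K^2$ possible concatenations.

The algorithm consists of two mutually recursive procedures. Both receive a level $j$, a time $b\ge B^j$, and a list $S$ of length $L-b$. Write $a=b-B^j$.

- EXTEND returns a list of length $L-a$, obtained by placing one compressed block in front of $S$.
- SWEEP *emits* pairs $(t,S_t)$ for $t=b,b-1,\dots,a+1$. Here $S_t$ has length $L-t$, and $S_b=S$.

**Algorithm 3** Input: a program of width $w$ and length $L=B^D$, accuracy $\varepsilon$

```
 1: return EXTEND(D, L, the list of K empty strings)

    procedure EXTEND(j, b, S)
 2:    R ← the list i ↦ (last bit of i)
 3:    for each power of two h < B^j, in increasing order, do
 4:       φ ← HASH of the constraints
                 (i,x) ↦ val(S_t)( δ(u, t−2h, R(i) R(x)) )
              for all u ∈ V and all (t, S_t) emitted by SWEEP(j, b, S)
              such that 2h divides b − t
 5:       R ← JOIN(R, φ, R)
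 6:    ψ ← HASH({ (i,x) ↦ f(δ(u, b − B^j, R(i) S(x))) : u ∈ V })
 7:    return JOIN(R, ψ, S)

    procedure SWEEP(j, b, S)
 8:    if j = 0 then emit (b, S) and return
 9:    repeat B times
10:       SWEEP(j−1, b, S), forwarding everything that it emits
11:       S ← EXTEND(j−1, b, S);  b ← b − B^(j−1)
```

Every pass of HASH on Line 4 runs SWEEP afresh and processes each pair at the moment it is emitted. SWEEP is deterministic and its arguments do not involve the tables being chosen, so all these passes see the same constraints. The constraints have $N=K$ on Line 4 and $N=1$ on Line 6. Each family has at most $W$ members.

For a call SWEEP$(j,b,S)$, define
$$g_t=\operatorname{val}(S_t)\quad(a<t\le b),\qquad g_a=P_{a,a+1}\,g_{a+1}.$$
Its *defects* are $d_t=\|g_t-P_{t,t+1}g_{t+1}\|$ for $a\le t<b$, so that $d_a=0$. Its *drift* is $\Delta=\sum_{t=a}^{b-1}d_t$. The next lemma shows that compression pays for each defect only once.

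**Lemma 4.** *Let $S'$ be the output of EXTEND$(j,b,S)$, and let $g_t$ and $\Delta$ refer to SWEEP$(j,b,S)$. Then*
$$\|\operatorname{val}(S')-P_{a,a+1}\,g_{a+1}\|\le B^j\rho+\Delta.$$

*Proof.* Let $R_h$ be the list $R$ when its length is $h$. We claim that for each power of two $h\le B^j$, and each $t\in(a,b]$ such that $h$ divides $b-t$,
$$\big\|R_h^{[t-h]}g_t-g_{t-h}\big\|\le(h-1)\rho+\sum_{t'=t-h}^{t-1}d_{t'}.\tag{4}$$
The list $R_1$ contains both bits equally often. Hence $R_1^{[t-1]}=P_{t-1,t}$, and (4) holds for $h=1$.

Suppose that (4) holds for some $h<B^j$, and that $2h$ divides $b-t$. Then $t-2h\ge a$. Lemma 2, applied to Line 4, gives
$$\big\|R_{2h}^{[t-2h]}g_t-R_h^{[t-2h]}R_h^{[t-h]}g_t\big\|\le\rho.$$
By the triangle inequality and Fact 1,
$$\big\|R_{2h}^{[t-2h]}g_t-g_{t-2h}\big\|\le\rho+\big\|R_h^{[t-h]}g_t-g_{t-h}\big\|+\big\|R_h^{[t-2h]}g_{t-h}-g_{t-2h}\big\|.$$
Applying (4) at the times $t$ and $t-h$ proves the claim for $2h$.

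Now take $h=B^j$ and $t=b$. Since $g_b=\operatorname{val}(S)$, the final list $R$ satisfies
$$\|R^{[a]}\operatorname{val}(S)-g_a\|\le(B^j-1)\rho+\Delta.$$
Lemma 2, applied to Line 6, gives $\|\operatorname{val}(S')-R^{[a]}\operatorname{val}(S)\|\le\rho$. Adding the two bounds completes the proof. ∎

**Lemma 5.** *Every call SWEEP$(j,b,S)$ has drift at most $\Delta_j=(2^j-1)B^j\rho$.*

*Proof.* At level 0 the only defect is $d_a=0$. A sweep of level $j+1$ is the concatenation of $B$ sweeps of level $j$. By induction, the defects at times strictly inside their intervals sum to at most $B\Delta_j$.

It remains to bound the defects at the $B-1$ boundaries between these intervals. Consider the boundary $a'=b'-B^j$ that follows a call SWEEP$(j,b',S')$ on Line 10. The list emitted at time $a'+1$ is the last one emitted by that call. The list emitted at time $a'$ is the output of EXTEND$(j,b',S')$, which has the same arguments. The defect at $a'$ is thus exactly the quantity bounded in Lemma 4, and is at most $B^j\rho+\Delta_j$.

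The total drift is at most $B(2\Delta_j+B^j\rho)=\Delta_{j+1}$. ∎

We can now prove the main theorem. Padding changes $L$ by a factor of $O(\Lambda)$, so its bounds may be read with either the original or the padded length.

**Theorem 2.** *Fix $\gamma\in(0,1]$. For any program of width $w$ and length $L$, accessed as in Section 2, Algorithm 3 deterministically computes a description of an $\varepsilon$-coreset of size $(L\Lambda/\varepsilon)^{O(1)}$. It takes*
$$w\cdot(L\Lambda/\varepsilon)^{O(1)}\ \text{ time}\qquad\text{and}\qquad O(\Lambda^{1+\gamma}\lambda^4)\ \text{ memory},$$
*where the exponents depend on $\gamma$. Any bit of any string in the coreset can be computed from the description in $\Lambda^{O(1)}$ time. With $\nu\le w$ processors, each having the stated memory, the time is $(w/\nu)(L\Lambda/\varepsilon)^{O(1)}$.*

*Proof.* *Accuracy.* Let $S'$ be the output, and let $g_0,\dots,g_L$ refer to the sweep with the arguments of Line 1. Then $g_L=f$. By Lemma 4, Fact 1 and Lemma 5,
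$$\|\operatorname{val}(S')-P_{0,L}f\|\le\|\operatorname{val}(S')-g_0\|+\|g_0-P_{0,L}g_L\|\le B^D\rho+2\Delta_D\le2(2B)^D\rho=\varepsilon.$$
Discarding the padded bits does not change any final label.

*Parameters.* The quantities $D+1$, $\log L$ and $\log(1/\rho)$ are $O(\lambda)$, and $\lambda=O(\Lambda)$. Hence $p=O(\Lambda)$, both $B$ and $\tau$ are $O(\Lambda^\theta)$, and $k=O(\Lambda^{1+2\theta})$. By (1), $K=(L\Lambda/\varepsilon)^{O(1)}$ and $r\le\log K=O(\lambda)$. One hash function therefore occupies $rk\log K=O(\Lambda^{1+2\theta}\lambda^2)$ bits.

*Representation.* The list $R$ in EXTEND is stored as its at most $\log L$ hash functions. To read a bit of $R(i)$, we descend through the joins, replacing $i$ by $\phi(i)$ whenever the desired position lies in the second half.

Call the pair $(R,\psi)$ a *block*. Every list passed to a procedure or emitted by one is a chain of blocks. EXTEND adds one block to the front of its argument and shares the rest by a pointer. To read a string of a chain, we read $R(i)$, replace $i$ by $\psi(i)$, and continue with the next block. In particular, an evaluation is one walk that reads stored tables. It makes no call to EXTEND or SWEEP.

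*Memory.* EXTEND at level $j$ calls SWEEP only at level $j$, and SWEEP at level $j$ calls procedures only at level $j-1$. The stack thus holds at most one call of each procedure per level. A call of EXTEND owns one block. A call of SWEEP owns at most $B$ blocks, which it frees on return. So $O(B\lambda)$ blocks exist at any moment, each with $O(\lambda)$ hash functions. Together they occupy
$$O(B\lambda\cdot\lambda\cdot\Lambda^{1+2\theta}\lambda^2)=O(\Lambda^{1+\gamma}\lambda^4)$$
bits. By Lemma 3, the at most $D+1$ active calls of HASH need $O(\Lambda\lambda^2)$ further bits.

*Time.* One call of EXTEND directly starts at most $\Pi=\log L\cdot rk\log K$ sweeps. We have $\Pi\le\Lambda^{O(1)}$ and $B\ge\Lambda^\theta$, so $\Pi+1\le B^{O(1)}$.

Let $x_j$ and $y_j$ count all calls of EXTEND and SWEEP at level $j$. Then $x_D=1$, $y_D\le\Pi$, and
$$x_{j-1}=By_j,\qquad y_{j-1}\le By_j+\Pi x_{j-1}=B(\Pi+1)\,y_j.$$
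All these counts are at most $B^D(\Pi+1)^{D+1}\le(BL)^{O(1)}$.

By Lemma 3, processing one emitted pair or executing Line 6 once takes $w\cdot(KL\Lambda)^{O(1)}$ time. The claimed runtime follows. The factor $w$ occurs only once because no recursive call is made inside a loop over the states.

*Parallelism.* Each processor runs the whole algorithm, but enumerates only its own $\lceil w/\nu\rceil$ or fewer states $u$. At the end of each pass, the processors add up their two partial sums and share the totals. This takes $\Lambda^{O(1)}$ time per pass. ∎

**Corollary 1.** *Fix $\gamma\in(0,1]$. Suppose that a bounded-error probabilistic Turing machine runs for at most $T$ steps and uses at most $M$ binary work cells. Suppose also that $T$ and $M$ are given, $T$ is at least the input length, and $\log T\le M\le T$. Then its answer can be computed deterministically in $2^MT^{O(1)}$ time and $O(M^{1+\gamma}\log^4T)$ memory.*

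*Proof.* The configurations, including the head positions, form a program of width $2^MT^{O(1)}$ and length $T$. Label each as accepting or not. Apply Theorem 2 with $\varepsilon=1/10$, so that $\Lambda=O(M)$ and $\lambda=O(\log T)$. Then run the strings of the coreset from the initial configuration and take the majority. ∎

## 5 Results for PageRank

**Input format.** The link lists are stored consecutively, with a table of their starting positions. The columns of $G$ and the vector $v$ are specified by integer weights of $O(\log n)$ bits, together with the running totals along each list. Unweighted links and a uniform $v$ need no stored totals. The number $\alpha$ is a rational of $O(\log(n/\alpha))$ bits.

For a page $u$, let $z^u=\alpha\sum_{t\ge0}(1-\alpha)^t\bar G^te_u$. When there are no sinks, this is PageRank personalized to $u$.

**Lemma 6.** *For such an input there is a program, accessible as in Section 2, with*
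$$w=(n+m)\,\mathrm{polylog}\frac{n}{\alpha\varepsilon},\qquad L=\frac1\alpha\,\mathrm{polylog}\frac{n}{\alpha\varepsilon},$$
*whose labels are pages. For $z^*$, and for each $z^u$, there is an explicit start state whose final label distribution is within Euclidean distance $\varepsilon/4$ of that vector.*

*Proof.* To draw an entry from a weighted list, descend a balanced binary tree over the list and toss a coin at each internal node. Three running totals determine its bias, which we take to be zero at a node of weight zero. Use such trees for $v$ and for the non-zero columns of $G$, and identify each leaf with the page it names.

At a page, the walk tosses a coin and stops with probability $\alpha$. Otherwise it enters the tree of that page, or the tree of $v$ if the page is a sink. This gives a chain with at most $2n+m$ tossing states and $n$ absorbing states, one for stopping at each page. Its absorption distribution is $z^*$ from the root of the tree of $v$, and $z^u$ from page $u$.

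One move between pages uses at most $1+\lceil\log n\rceil$ tosses. Therefore the chain is absorbed within
$$J=(1+\lceil\log n\rceil)\big(1+\lceil\alpha^{-1}\ln(16/\varepsilon)\rceil\big)$$
tosses, except with probability at most $\varepsilon/16$.

Let $\mu=\lceil\log(16J/\varepsilon)\rceil$. We replace a coin whose bias has binary expansion $0.\kappa_1\kappa_2\ldots$ by $\mu$ states, writing a bias of one as $0.11\ldots$. These states read fair bits until the first 1. If it is the $j^{\text{th}}$ bit, the outcome is heads exactly when $\kappa_j=1$. After $\mu$ zeros the outcome is tails. This changes the bias by at most $2^{-\mu}$.

Set $L=J\mu$. Label each absorbing state by its page and all other states by page 1. The program and the chain can be coupled so that their first $J$ tosses agree, except with probability at most $J2^{-\mu}\le\varepsilon/16$. The final label then equals the stopping page with probability at least $1-\varepsilon/8$. The two distributions are thus within $\varepsilon/4$ in $\ell_1$, and hence in $\ell_2$.

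Finally, name each internal tree node by the array position at which it splits its list, and let unused names be absorbing. Binary search recovers the list and the range of the node. So the program has $O((n+m)\mu)$ states, and its transitions take polylogarithmic time and logarithmic memory. ∎

**Theorem 3.** *For an input in the above format, one can deterministically output a multiset of $O(1/\varepsilon^2)$ pages whose empirical distribution $z$ satisfies $\|z-z^*\|_2\le\varepsilon$, within either of the following bounds.*

1. *For any $\alpha$: time $(n+m)(\log n/(\alpha\varepsilon))^{O(1)}$ and memory $O(\log^6(n/(\alpha\varepsilon)))$.*
2. *For fixed $\alpha$, fixed $\gamma\in(0,1]$, and any integer $1\le Q\le1/\varepsilon^2$: time $\tilde O\big((n+m)/(Q\varepsilon^{4+\gamma})\big)$ and memory $\tilde O(Q)$.*

*Afterwards, given any page $u$ and access to the graph, the stored coreset yields the same kind of approximation to $z^u$ in $(\log n/(\alpha\varepsilon))^{O(1)}$ time.*

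*Proof.* Compute an $(\varepsilon/2)$-coreset for the program of Lemma 6. Use Theorem 2 with $\gamma=1$ for the first bound. Use Theorem 1 for the second, where $L$ is polylogarithmic. Running the $K$ strings from the appropriate start state gives $K$ pages whose empirical distribution $\hat z$ is within $3\varepsilon/4$ of the target.

Let $K'$ be the least power of two with $K'\ge32/\varepsilon^2$. If $K\le K'$, output these pages. Otherwise order the $K$ outcomes by page, breaking ties by index, and output those whose position is a multiple of $K/K'$. Each page occupies a contiguous range of positions, so its frequency changes by at most $1/K'$. Hence
$$\|z-\hat z\|_2^2\le\|z-\hat z\|_\infty\,\|z-\hat z\|_1\le2/K'\le\varepsilon^2/16,$$
and the total error is at most $\varepsilon$.

The outcomes need not be stored. We find the positions of $Q$ of them at a time by regenerating all $K$ and counting, with $Q=1$ for the first bound. This takes $O(K+K^2/Q)$ walks, which is within the stated bounds. Only this last stage depends on the start state. ∎

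In particular, every page of rank greater than $\varepsilon$ appears in the output. The same argument handles powers of an arbitrary stochastic matrix.

**Corollary 2.** *Let $G$ be column-stochastic and given in the above format, and let $t\ge1$. In $(n+m)(t\log n/\varepsilon)^{O(1)}$ time and $O(\log^6(nt/\varepsilon))$ memory, one can deterministically build a coreset with the following property. For any $u$, and with access to $G$, it yields an $O(1/\varepsilon^2)$-sparse distribution within Euclidean distance $\varepsilon$ of $G^te_u$ in $(t\log n/\varepsilon)^{O(1)}$ time.*

*Proof.* In Lemma 6, replace the stopping coin by a counter that stops the walk after $t$ moves, and take $J=t(1+\lceil\log n\rceil)$. The counter multiplies the width by at most $t+1$. Then proceed as for the first bound of Theorem 3. ∎

We conclude by showing that the linear dependence on the number of links is necessary.

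**Theorem 4.** *Let $1\le s\le n/8$, let $v$ be uniform, and let $\varepsilon<(1-\alpha)^2/8$. Consider a deterministic algorithm that approximates $z^*$ to Euclidean error $\varepsilon$ on all unweighted graphs with $n$ pages and out-degree at most $s$. On some such graph it reads at least $ns/4\ge m/4$ links.*

*Proof.* Take two pages $t_0,t_1$ that link only to themselves. Take two further sets $U_0,U_1$ of $s$ pages each, where every page of $U_b$ links only to $t_b$. The remaining $n'=n-2s-2\ge n/2$ pages are *free*. The $j^{\text{th}}$ link of each free page goes to the $j^{\text{th}}$ page of $U_0$, for $j\in[s]$.

Suppose that the algorithm reads fewer than $ns/4$ links of this graph. Then at least half of the links of free pages are unread. Redirect each of those to the corresponding page of $U_1$. The output of the algorithm does not change.

In the new graph, the walk starts at a free page, follows a redirected link, and continues to $t_1$ with probability at least
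$$\frac{n'}{n}\cdot\frac12\cdot(1-\alpha)^2\ge\frac{(1-\alpha)^2}{4}>2\varepsilon.$$
In the original graph, no walk from a free page reaches $t_1$. Walks from the other pages are unaffected. The rank of $t_1$ therefore differs by more than $2\varepsilon$ between the two graphs, so the output is wrong for one of them. ∎
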